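# AN EXACT IDENTITY FOR THE $T^2$ STATISTIC OF A MEAN PROJECTIVE SHAPE

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Mardia and Patrangenaru that the Hotelling-type statistic for an extrinsic mean projective shape has a chi-square limit. One linear change of variables turns the statistic, exactly, into a quadratic form in an average of bounded i.i.d. vectors. The limit then follows from the law of large numbers, the central limit theorem and Slutsky's theorem, and no map is differentiated. Two conditions are tacit in the original statement: the covariance being estimated is invertible, and the sample and population eigenvectors have matching signs. Examples show that the statement is false if either is dropped.

**1. Introduction.** Two pinhole photographs of a planar scene differ by a projective transformation. The information in a set of landmarks that survives all such transformations is its projective shape. Mardia and Patrangenaru [6] represented the projective shape of $k$ generic landmarks in $m$ dimensions by $q=k-m-2$ axes in $\mathbb{R}^{m+1}$. The extrinsic mean shape is then a list of $q$ leading eigenvectors. Their main inferential result ([6], Theorem 4.1) says that a Studentized distance $T^2$ between the sample and population means converges in law to $\chi^2_{mq}$.

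The case of one axis goes back to Prentice [9]; see also Tyler [10] for inference on eigenvectors in general. For several axes, [6] refers to a technical report, and a full proof was later published by Patrangenaru, Liu and Sugathadasa [8]. It follows the theory of Bhattacharya and Patrangenaru [2]. One embeds the shape space in a space of matrices, uses the differentiability of the nearest-point projection onto the image, and computes its differential in adapted frames by equivariance. One then applies the delta method and identifies the covariance estimator. The delta method is also the route taken for oriented projective shapes in the recent paper [1].

None of these steps is needed for the chi-square limit. The statistic has the form $nw^TG^{-1}w$, so it is unchanged when $(w,G)$ is replaced by $(Bw,BGB^T)$ for an invertible matrix $B$, even a random one. We choose $B$ so that $Bw$ is exactly an i.i.d. average. The same choice removes from $G$ all the sample eigenvalues and all but the leading eigenvectors. There is no remainder to estimate, and repeated lower eigenvalues need no special treatment.

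The ingredients have precedents. The first identity in (3.2) below is the familiar residual identity behind the $\sin\theta$ theorem of Davis and Kahan [3]. Paindaveine, Remy and Verdebout ([7], equation (A.10) of the arXiv version) use an exact relation of this kind for sample eigenvectors in a Gaussian spiked model. The average that appears is the analogue of the score used by Hallin, Paindaveine and Verdebout [5]. What is added here is that one matrix simplifies both $w$ and the nonparametric estimator $G$ of [6], jointly for $q$ dependent axes with an arbitrary law.

Section 2 defines the statistic and states the theorem, and Section 3 contains the whole proof. Section 4 gives the examples on the two tacit conditions. Section 5 obtains the directional analogue, Theorem 4.2 of [6], in the same way. The bootstrap error rates in the corollaries of [6] are not considered.

**2. The mean shape and its statistic.** Suppose that the first $m+2$ of $k>m+2$ points of $\mathbb{R}P^m$ form a projective frame. A unique projective transformation carries them to the standard frame, and the images of the other $q$ points describe the shape. This is the identification of the shape space with $(\mathbb{R}P^m)^q$ in [6]. It serves only as motivation here, since the theorem concerns an arbitrary probability measure $Q$ on $(\mathbb{R}P^m)^q$.

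Let
$$Y_r=([X_{r,1}],\ldots,[X_{r,q}]),\qquad X_{r,s}\in\mathbb{R}^{m+1},\quad \|X_{r,s}\|=1,\quad r=1,\ldots,n,$$
be i.i.d. with law $Q$, and put $M=mq$. A vector in $\mathbb{R}^M$ will be specified by its $q$ blocks in $\mathbb{R}^m$, indexed by $s$.

*Population quantities.* Let $K_s=E[X_{1,s}X_{1,s}^T]$ have eigenvalues $\lambda_s(1)\le\cdots\le\lambda_s(m+1)$. The largest is positive because $\operatorname{tr}K_s=1$. Take a corresponding orthonormal eigenbasis. Let $\gamma_s$ be its last vector, and let $\Gamma_s$ be the $(m+1)\times m$ matrix formed by the others. When each largest eigenvalue is simple, the extrinsic mean is $([\gamma_1],\ldots,[\gamma_q])$.

Define $Z_r\in\mathbb{R}^M$ and $\Sigma$ by
$$Z_{r,s}=\Gamma_s^TX_{r,s}X_{r,s}^T\gamma_s,\qquad \Sigma=E[Z_1Z_1^T].\tag{2.1}$$
The $Z_r$ are bounded and i.i.d. They have mean zero, since $\Gamma_s^TK_s\gamma_s=0$. We write $\bar Z$ for their average.

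*Sample quantities.* Let $J_s=n^{-1}\sum_rX_{r,s}X_{r,s}^T$ have eigenvalues $d_s(1)\le\cdots\le d_s(m+1)=d_s$. Again take an orthonormal eigenbasis, with last vector $g_s$, and let $D_s$ be the matrix formed by the others. The extrinsic sample mean is $([g_1],\ldots,[g_q])$. We represent the sample and population axes on the same side:
$$g_s^T\gamma_s\ge0.\tag{2.2}$$
Put $\Delta_s=\operatorname{diag}(d_s-d_s(1),\ldots,d_s-d_s(m))$, and define $w,V_r\in\mathbb{R}^M$ by
$$w_s=D_s^T\gamma_s,\qquad V_{r,s}=\Delta_s^{-1}D_s^TX_{r,s}X_{r,s}^Tg_s.$$
Equations (4.10) and (4.11) of [6], written in matrix form, are
$$G=\frac1n\sum_{r=1}^nV_rV_r^T,\qquad T^2=n\,w^TG^{-1}w.\tag{2.3}$$
If one of the inverses does not exist, $T^2$ may be given any fixed value.

The population version of $G$ is the *extrinsic covariance matrix* $\Sigma_E=\Lambda^{-1}\Sigma\Lambda^{-1}$, where $\Lambda$ is diagonal with entries $\lambda_s(m+1)-\lambda_s(a)$, $s\le q$, $a\le m$. Thus $\Sigma_E$ is nonsingular exactly when $\Sigma$ is.

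THEOREM 2.1 (Mardia and Patrangenaru). *Suppose that the largest eigenvalue of each $K_s$ is simple and that the extrinsic covariance matrix is nonsingular. Then almost surely the inverses in the definition of $T^2$ exist for all large $n$, and $T^2$ converges in law to $\chi^2_M$.*

REMARK 2.1. Neither nonsingularity nor (2.2) is written out in [6], but the conclusion can fail without either (Examples 4.1 and 4.2). No density is assumed, the $q$ axes may be dependent, and the lower eigenvalues may have any multiplicities.

**3. The chi-square limit.** We begin with the identity, which is deterministic. Define $\hat Z_r\in\mathbb{R}^M$ and $S$ by
$$\hat Z_{r,s}=\Gamma_s^T(I-g_sg_s^T)X_{r,s}X_{r,s}^Tg_s,\qquad S=\frac1n\sum_{r=1}^n\hat Z_r\hat Z_r^T.$$

PROPOSITION 3.1. *If each $d_s$ is simple and $S$ is invertible, then $G$ is invertible and*
$$T^2=n\,\bar Z^TS^{-1}\bar Z.\tag{3.1}$$

PROOF. The spectral decomposition of $J_s$ gives
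$$D_s\Delta_sD_s^T=d_sI-J_s,\qquad D_sD_s^T=I-g_sg_s^T.$$
Let $B$ be the block diagonal $M\times M$ matrix with blocks $B_s=\Gamma_s^TD_s\Delta_s$. Since $\Gamma_s^T\gamma_s=0$,
$$\begin{aligned}
B_sw_s&=\Gamma_s^T(d_sI-J_s)\gamma_s=-\Gamma_s^TJ_s\gamma_s=-\bar Z_s,\\
B_sV_{r,s}&=\Gamma_s^TD_sD_s^TX_{r,s}X_{r,s}^Tg_s=\hat Z_{r,s}.
\end{aligned}\tag{3.2}$$
Hence $Bw=-\bar Z$ and $BGB^T=S$. As $S$ is invertible, so are the square matrices $B$ and $G$, and
$$w^TG^{-1}w=(Bw)^T(BGB^T)^{-1}(Bw)=\bar Z^TS^{-1}\bar Z.\qquad\square$$

PROOF OF THEOREM 2.1. By the strong law of large numbers, almost surely $J_s\to K_s$ for each $s$ and $n^{-1}\sum_rZ_rZ_r^T\to\Sigma$. Fix a sample sequence with these properties.

For each $n$, let $u_n$ be any unit eigenvector of $J_s$ for $d_s$. Then $u_n^TJ_su_n\ge\gamma_s^TJ_s\gamma_s$, so every limit point $u$ of $(u_n)$ satisfies $u^TK_su\ge\lambda_s(m+1)$. This eigenvalue is simple, so $u=\pm\gamma_s$. By compactness of the sphere, $|u_n^T\gamma_s|\to1$. With (2.2), this gives $g_s\to\gamma_s$. It also shows that $d_s$ is simple for all large $n$, because an eigenspace of dimension at least two contains a unit vector orthogonal to $\gamma_s$.

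Using $\Gamma_s^T\gamma_s=0$ once more, we have
$$\hat Z_{r,s}-Z_{r,s}=\Gamma_s^T\{X_{r,s}X_{r,s}^T-(g_s^TX_{r,s})^2I\}(g_s-\gamma_s).$$
This has norm at most $2\|g_s-\gamma_s\|$, which tends to zero uniformly in $r$. Since the $Z_r$ are bounded, $S\to\Sigma$.

Thus, almost surely, $S\to\Sigma$ and Proposition 3.1 applies for all large $n$. By the central limit theorem, $\sqrt n\,\bar Z$ converges in law to $\xi\sim N_M(0,\Sigma)$. By (3.1) and Slutsky's theorem (see, e.g., [4]), $T^2$ converges in law to $\xi^T\Sigma^{-1}\xi$, which is $\chi^2_M$. $\square$

REMARK 3.1. The asymptotic normality of the sample mean was not used, but it is easily recovered. Insert $g_s=(\gamma_s^Tg_s)\gamma_s+\Gamma_s\Gamma_s^Tg_s$ in $\Gamma_s^T(d_sI-J_s)g_s=0$ to get
$$(d_sI_m-\Gamma_s^TJ_s\Gamma_s)\,\Gamma_s^Tg_s=(\gamma_s^Tg_s)\bar Z_s.$$
Since $d_s=g_s^TJ_sg_s\to\lambda_s(m+1)$, the matrix in parentheses tends to the $s$th block of $\Lambda$. Hence the vector with blocks $\sqrt n\,\Gamma_s^Tg_s$ converges in law to $N_M(0,\Sigma_E)$. This limit, like $S\to\Sigma$, holds whether or not $\Sigma$ is singular.

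REMARK 3.2. The matrix $\Sigma$ is nonsingular whenever $Q$ has a nonzero absolutely continuous component, as is assumed in Corollary 4.1 of [6]. Indeed, suppose $v^T\Sigma v=0$ with some block $v_t\ne0$. Then $Q$ is carried by the zero set of the real analytic function
$$f([x_1],\ldots,[x_q])=\sum_s(v_s^T\Gamma_s^Tx_s)(x_s^T\gamma_s),\qquad\|x_s\|=1.$$
This function is nonzero when $x_t$ is proportional to $\gamma_t+\Gamma_tv_t$ and $x_s=\gamma_s$ for $s\ne t$. Since $(\mathbb{R}P^m)^q$ is connected, the zero set has volume zero, which is a contradiction.

**4. Examples.** Both examples concern five points on a line, so that $m=1$ and $q=M=2$. Write
$$X_{r,s}=(\cos(\theta_{r,s}/2),\ \sin(\theta_{r,s}/2))^T.$$
In each example $E\sin\theta_{r,s}=0$ and $E\cos\theta_{r,s}>0$. The largest eigenvalues are therefore simple, and we may take $\gamma_s=(1,0)^T$ and $\Gamma_s=(0,1)^T$. Then $Z_{r,s}=\frac12\sin\theta_{r,s}$.

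EXAMPLE 4.1 (Singular covariance). Simplicity of the largest eigenvalues does not imply that $\Sigma_E$ is nonsingular, although the proof in the arXiv version of [8] asserts this. If $Q$ is a point mass, then $\Sigma=G=0$. We show that the conclusion can fail even when $G$ is invertible with probability tending to one.

Let $(\theta_{r,1},\theta_{r,2})$ equal $(0,0)$ with probability $2/5$, and each of
$$(0,\pi),\qquad(\pi/2,\pi/2),\qquad(-\pi/2,-\pi/2)$$
with probability $1/5$. The two sines have a common value $A_r$, so $\Sigma$ has rank one. The cosines $C_{r,1},C_{r,2}$ have means $3/5$ and $1/5$, and $A_rC_{r,s}=0$.

With probability tending to one, $\bar A\ne0$ and $\bar C_1,\bar C_2>0$. On this event each $d_s$ is simple and $g_s=(\cos(\alpha_s/2),\sin(\alpha_s/2))^T$, where $\alpha_s=\arctan(\bar A/\bar C_s)$. Put
$$c_s=\cos(\alpha_s/2)\cos\alpha_s=1+O_p(n^{-1}),\qquad U_{r,s}=C_{r,s}/\bar C_s.$$
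Then
$$\hat Z_{r,s}=\tfrac12\cos(\alpha_s/2)\sin(\theta_{r,s}-\alpha_s)=\tfrac12c_s(A_r-\bar AU_{r,s}).$$
The invertible linear map $L(z_1,z_2)=2\,\big(z_1/c_1,\ (z_2/c_2-z_1/c_1)/\bar A\big)$ gives
$$L\hat Z_r=(A_r-\bar AU_{r,1},\ U_{r,1}-U_{r,2}),\qquad L\bar Z=(\bar A/c_1,\ c_2^{-1}-c_1^{-1}).$$
Hence $LSL^T\to\operatorname{diag}(2/5,\,40/3)$ in probability, while $\sqrt n\,L\bar Z$ converges in law to $(\eta,0)$ with $\eta\sim N(0,2/5)$. By Proposition 3.1, with probability tending to one $G$ is invertible and
$$T^2=n(L\bar Z)^T(LSL^T)^{-1}(L\bar Z).$$
The limit law is therefore $\chi^2_1$, although $M=2$.

EXAMPLE 4.2 (Unmatched signs). Let $(\theta_{r,1},\theta_{r,2})$ equal each of $\pm(\pi/3,\pi/3)$ with probability $1/3$, and each of $\pm(\pi/3,-\pi/3)$ with probability $1/6$. Then
$$\Sigma=\frac1{16}\begin{pmatrix}3&1\\1&3\end{pmatrix}.$$
Suppose that $g_2$ is replaced by $-g_2$, contrary to (2.2). Then $w$ is unchanged and $G$ becomes $RGR$, where $R=\operatorname{diag}(1,-1)$. Since $R$ commutes with $B$, the statistic becomes $n\bar Z^TRS^{-1}R\bar Z$, with $S$ as before. The eigenvalues of $R\Sigma^{-1}R\Sigma$ are $2$ and $1/2$. The limit is therefore $2N_1^2+\frac12N_2^2$ for independent standard normal $N_1,N_2$. This has mean $5/2$, so it is not $\chi^2_2$. For $q\ge2$, the signs returned by an eigenvector routine must thus be aligned as in (2.2) before $T^2$ is computed.

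**5. The directional case.** For concentrated data, [6] replaces axes by directions. Let $(y_{r,1},\ldots,y_{r,q})$ be i.i.d. on $(S^m)^q$ with $\mu_s=Ey_{1,s}\ne0$, and now put $\gamma_s=\mu_s/\|\mu_s\|$ and $g_s=\bar y_s/\|\bar y_s\|$. Let the columns of $F_s(u)$ be an orthonormal basis of $u^\perp$, depending continuously on $u$ near $\gamma_s$. The statistic of Theorem 4.2 of [6] is (2.3) with
$$w_s=F_s(\gamma_s)^T(g_s-\gamma_s),\qquad V_{r,s}=\|\bar y_s\|^{-1}F_s(g_s)^Ty_{r,s}.$$

Take $B_s=\|\bar y_s\|I_m$ and $Z_{r,s}=F_s(\gamma_s)^Ty_{r,s}$. The $Z_r$ are again bounded, centered and i.i.d., and $Bw=\bar Z$ exactly. By the strong law, $g_s\to\gamma_s$ almost surely. Hence $BV_r-Z_r\to0$ uniformly in $r$, and $BGB^T\to E[Z_1Z_1^T]$. If this covariance matrix is nonsingular, the central limit theorem and Slutsky's theorem give the limit $\chi^2_M$, as in Section 3.
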